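\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dd}{\mathfrak{D}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}
\title{The Exact Risk of General Multi-User\\ Distributed Computing\\[0.4em]
\large Optimal Topologies Act as Source Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the optimal computation--communication--accuracy trade-off of General Multi-User Distributed Computing (GMUDC) in large sparse networks with arbitrary encoders and linear decoders. Each of $K$ users requests an independent Gaussian-process function of $L$ subfunctions. Each of $N$ servers computes $\Gamma$ subfunctions and sends $T$ real symbols to $\Delta$ users. We prove that the minimum risk over all topologies is $\sum_q\xi_q\Dd(a_q,\rho_q)+o(1)$. Here $\xi_q$ is the energy of the kernel in degree $q$, while $a_q$ is the number of encoder coefficients and $\rho_q$ the entropy of the topology, both per requested coefficient of that degree. The function $\Dd$ solves $\kl(a\|1-\Dd)=2\rho$, where $\kl$ is the binary relative entropy. For linear demands, this solves the sparse limit of lossy multi-user distributed computing without the disjoint-support assumption. The optimum is then Shannon's distortion--rate function $e^{-2\rho}$, at budgets for which tessellation, and every other topology fixed in advance, recovers a vanishing fraction of the demand. When users receive few symbols, we also find the risk of every fixed topology, in terms of bipartite matchings, and show that uniformly random topologies are optimal among fixed ones.
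\end{abstract}

\section{Introduction}
The trade-off between computation and communication is a basic constraint on distributed computing~\cite{li}. In its multi-user form~\cite{ke23}, $N$ servers each compute $\Gamma$ out of $L$ subfunctions and each reach $\Delta$ out of $K$ users, and every user wants a different function. Over the reals, accuracy becomes a third resource. Tessellated distributed computing (TDC)~\cite{tdc} treats linear demands under a disjoint-support assumption and obtains a Marchenko--Pastur (MP) distortion. Khalesi's GMUDC model~\cite{gmudc} admits nonlinear targets described by a kernel, together with arbitrary topologies. It raises two questions. What is the smallest risk that the budgets permit? How far below the MP benchmark can a general topology go?

We answer both questions for Gaussian-process demands in sparse networks. Three design problems must be distinguished. In all three, the encoders and decoders are fitted to the demands and to the topology.

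\paragraph*{P1 (Quenched design)} The topology is given.
\paragraph*{P2 (Annealed design)} The topology is uniformly random.
\paragraph*{P3 (Joint design)} The coordinator chooses the topology after receiving the demands.

The first two adapt the problems of~\cite{gmudc}. The third is the fundamental limit of the system, since in GMUDC the assignment phase comes after the requests.

\paragraph{Design law and significance}
Let $\xi_q$ be the energy of the kernel on interactions of $q$ subfunctions, let $T$ be the number of shots, and put
\begin{equation}\label{eq:ar}
a_q=\frac{TN\binom{\Gamma}{q}}{K\binom Lq},\qquad
\rho_q=\frac{N\log\big[\binom K\Delta\binom L\Gamma\big]}{K\binom Lq}.
\end{equation}
For $0\le a<1$, let $\Dd(a,\rho)$ be the unique $z\in(0,1-a]$ such that
\begin{equation}\label{eq:D}
\kl(a\|1-z)=a\log\frac a{1-z}+(1-a)\log\frac{1-a}{z}=2\rho ,
\end{equation}
and put $\Dd=0$ if $a\ge1$ or $\rho=\infty$. Theorem~\ref{thm:main} shows that the value of P3 is
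\[
\sum_{q\ge1}\xi_q\,\Dd(a_q,\rho_q)+o(1).
\]
The two extremes are $\Dd(a,0)=(1-a)_+$, a dimension count, and $\Dd(0,\rho)=e^{-2\rho}$, the Gaussian distortion--rate function. Thus the choice of who computes what, and who listens to whom, is itself a source code for the demands, and all of its entropy can be used.

\paragraph{Methods and novelties}
For achievability we plant a random sparse decoder in a synthetic demand and show that the demand reveals almost all of its links. This forces the synthetic demand to be nearly Gaussian. The links are recovered in layers by ridge regressions whose penalties follow an explicit path, along which no information is lost. The converse must handle decoders with unbounded coefficients and arbitrary cancellations. We prove a uniform concentration inequality for the associated projectors and combine it with the I--MMSE formula~\cite{gsv}.

\paragraph{Meaning of tightness}
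The upper and lower bounds agree up to an additive $o(1)$, with no loss of constants or logarithms. They concern linear decoders and the risk averaged over the demands, in the regime of Section~\ref{sec:setup}. The achievability proof gives existence and not an efficient algorithm.

\paragraph{Comparison with previous work}
For exact recovery of linear demands, Namboodiri et al.~\cite{npme} use demand-dependent assignments to improve on TDC, and they prove that $KL/(\Delta+\Gamma-1)$ symbols are necessary over $\R$. The entropy of the supports appears in their finite-field converse, but not in the real one.

For approximation in a \emph{fixed} dictionary, rate--distortion and union-of-subspaces lower bounds are due to Fletcher et al.~\cite{frgr} and Ak\c{c}akaya and Tarokh~\cite{at}. The exponent in~\eqref{eq:D} is that of the beta tail underlying such bounds. Sparse regression codes attain $e^{-2\rho}$ with a dense random dictionary~\cite{vjt}, and M\"uller et al.~\cite{mgb} relate sparse matrix factorization to the same curve. In P3 both factors are constrained in support and both are fitted to the data, so neither these converses nor these constructions settle it.

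We borrow successive decoding with power allocation from Joseph and Barron~\cite{jb}, the passage from nearly Gaussian code outputs to covering from~\cite{scp,pv}, and the counting of sign patterns through critical points from Warren~\cite{warren}. The resolvent approximation in Appendix~\ref{app:local} is of the information-plus-noise type studied in~\cite{ds}.

\paragraph*{Main Contributions}
\begin{itemize}
\item \textbf{The optimal risk over all topologies} for nonlinear kernel targets (Theorem~\ref{thm:main}).
\item \textbf{Exact quenched and annealed risks}, given by matching numbers (Theorem~\ref{thm:fixed}).
\item \textbf{The lossy linear problem without disjoint supports}, whose gap to the MP benchmark can be almost the entire energy of the demand (Corollary~\ref{cor:lin}).
\end{itemize}

\subsection{Paper Organization}
Section~\ref{sec:model} gives the model. Section~\ref{sec:results} contains the theorems, proof sketches and an example. Section~\ref{sec:comp} compares with TDC, and Section~\ref{sec:concl} concludes. Full proofs are in the appendices.

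\paragraph*{Notation}
We write $\gamma=\Gamma/L$, $\delta=\Delta/K$, $L_q=\binom Lq$ and $\Gamma_q=\binom\Gamma q$. Norms are Euclidean or Frobenius unless stated otherwise, and logarithms are natural. The symbols $\Ent$, $\MI$, $\KL$ and $\mathcal W$ denote entropy, mutual information, relative entropy and quadratic Wasserstein distance. The standard Gaussian law in the relevant dimension is $\mathcal N$, and $Z,Z'$ are independent samples from it.

\section{System Model}\label{sec:model}
The subfunction outputs $w_1,\dots,w_L$ are independent, with mean zero and variance one. The functions $\chi_u=\prod_{\ell\in u}w_\ell$, $u\subseteq[L]$, are then orthonormal. Fix a summable sequence $\xi_q\ge0$, $q\ge1$. The users request independent samples of the Gaussian process with kernel $\sum_q(\xi_q/L_q)\sum_{|u|=q}\chi_u(\mathbf w)\chi_u(\mathbf w')$. That is,
\[
F_k=\sum_{q=1}^L\sqrt{\xi_q/L_q}\sum_{|u|=q}(G_q)_{ku}\,\chi_u,\qquad k\in[K],
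\]
where the $G_q\in\R^{K\times L_q}$ are independent standard Gaussian matrices. The case $\xi=(1,0,0,\dots)$ is the linear isotropic model. On $\{\pm1\}^L$, every positive-definite kernel depending only on $\|\mathbf w-\mathbf w'\|$ has this form, apart from a constant component that the user can add locally.

\subsection{Problem Formulation}
A topology $\tau=(\mathsf A,\mathsf L)$ gives server $n$ a set $\mathcal S_n$ of $\Gamma$ subfunctions and a set $\mathcal T_n$ of $\Delta$ users. Smaller sets may always be padded. Server $n$ sends the same $T$ symbols to every user in $\mathcal T_n$. Each symbol is an arbitrary square-integrable function of $(w_\ell)_{\ell\in\mathcal S_n}$.

As in the schemes of~\cite{tdc,gmudc}, user $k$ outputs a linear combination $\widehat F_k$ of its symbols. Some restriction on decoding is needed: with merely measurable maps, one real symbol can carry all the inputs of a server, and $T$ plays no role.

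\subsection{Risk Criteria}
The loss of a design is $K^{-1}\sum_k\E_{\mathbf w}(\widehat F_k-F_k)^2$. Index the symbols by $m\in[M]$, where $M=NT$. A symbol of server $n$ \emph{sees} $u$ if $u\subseteq\mathcal S_n$. It is orthogonal to every $\chi_u$ that it does not see, and its component orthogonal to all $\chi_u$ with $u\neq\emptyset$ can only increase the loss. Hence the least loss on $\tau$ is
\begin{equation}\label{eq:loss}
\mathcal E(G,\tau)=\inf_{D,(E_q)}\ \sum_q\xi_q\,\frac{\|G_q-DE_q\|^2}{KL_q}.
\end{equation}
Here $D\in\R^{K\times M}$ is supported on the links, and $(E_q)_{mu}=0$ unless $m$ sees $u$. We call the fraction in~\eqref{eq:loss} the \emph{error in degree $q$}.

Let $D_u$ consist of the $M_u$ columns of $D$ whose symbols see $u$. Let $\nu_u$ be the size of a maximum matching, along links, between these symbols and the users.

\subsection{Optimization Problems}
The values of P1, P2 and P3 are
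\[
\mathcal R(\tau)=\E_G\,\mathcal E(G,\tau),\qquad
\overline{\mathcal R}=\E_\tau\mathcal R(\tau),\qquad
\mathcal R^\star=\E_G\min_\tau\mathcal E(G,\tau).
\]
In $\overline{\mathcal R}$, all the sets $\mathcal S_n,\mathcal T_n$ are independent and uniform.

\section{Results}\label{sec:results}
\subsection{Setup and Assumptions}\label{sec:setup}
We consider sequences of systems with $L\to\infty$ and $T$ fixed. Theorem~\ref{thm:main} uses two assumptions.
\begin{itemize}
\item[] (A1) $\delta\to0$ and $\min\{\Gamma,\Delta\}/\log\frac1{\gamma\delta}\to\infty$.
\item[] (A2) $\gamma\to0$ or $\xi_1=0$.
\end{itemize}
There is no condition on $N$. For example, both hold if $K$ and $L$ are polynomially related and $\Delta,\Gamma$ are fixed powers of $K,L$ with exponents in $(0,1)$.

\subsection{Main Results}
\begin{theorem}\label{thm:main}
Under (A1) and (A2),
\[
\mathcal R^\star=\sum_{q=1}^L\xi_q\,\Dd(a_q,\rho_q)+o(1).
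\]
The lower bound on $\mathcal R^\star$ needs only (A1).
\end{theorem}

\begin{remark}
For $0<a<1$ and $0<\rho<\infty$, substitution in~\eqref{eq:D} shows that $\Dd(a,\rho)<(1-a)e^{-2\rho}$. The two resources together therefore do strictly better than the product of their separate gains. In fact $\Dd(a,\rho)=1-a-2\sqrt{a(1-a)\rho}+O(\rho)$ as $\rho\downarrow0$.
\end{remark}

The next theorem needs neither (A1) nor (A2). Note that $TN\delta$ is the average number of symbols received by a user.

\begin{theorem}\label{thm:fixed}
(a) Suppose that $TN\delta=o(L_q)$ for each $q$ with $\xi_q>0$. Then, uniformly over all topologies,
\begin{equation}\label{eq:match}
\mathcal R(\tau)=\sum_{q=1}^L\frac{\xi_q}{L_q}\sum_{|u|=q}\Big(1-\frac{\nu_u}K\Big)+o(1).
\end{equation}
(b) Suppose that $\Delta\to\infty$, and that each $q$ with $\xi_q>0$ satisfies $TN\delta=o(L_q)$ or $\liminf a_q\ge1$. Then both $\min_\tau\mathcal R(\tau)$ and $\overline{\mathcal R}$ equal $\sum_q\xi_q(1-a_q)_++o(1)$.
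\end{theorem}

\begin{remark}
The coverage term of~\cite{gmudc} asks that every essential coordinate reach the user. By~\eqref{eq:match}, linear decoding needs more: an interaction must lie within a single server, and the users compete for the symbols that see it. Part (b) covers the proportional regime of~\cite{gmudc}, with $K,N\asymp L$ and $\gamma,\delta$ fixed, whenever $TN\gamma\ge K$. The risk is then $\sum_q\xi_q(1-TN\gamma^q/K)_++o(1)$.
\end{remark}

\subsection{Proof Sketches}
For a fixed decoder $D$, the best encoders project column $u$ of $G_q$ onto the range of $D_u$, whose generic dimension is $\nu_u$. Lemma~\ref{lem:proj} shows that tuning the entries of $D$ gains nothing at first order when there are $o(KL_q)$ of them. This gives Theorem~\ref{thm:fixed}.

For the converse of Theorem~\ref{thm:main}, a topology that captures more energy than its dimension count helps to denoise $G_q$. Integrating this advantage over all noise levels bounds the entropy of the topology from below.

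For achievability, we draw $D$ first. We then draw a demand whose column $u$ has large variance on the range of $D_u$ and small variance off it. If the links can be decoded from this demand, and they carry as much information as the variance profile, then the demand is close to standard Gaussian in relative entropy. Talagrand's inequality transfers the design to the true demand.

\subsection{Worked Example: The Gaussian Kernel}
Take the kernel $\exp(-\|\mathbf w-\mathbf w'\|^2/2L)$ on $\{\pm1\}^L$. Its energies are binomial probabilities, and they converge in $\ell^1$ to $\xi_q=e^{-1}/q!$. This is enough for the theorems to apply (see Appendix~\ref{app:main}). Let
\[
T=1,\quad K=L^2,\quad N\sim L^3/2,\quad\Gamma\sim\sqrt L,\quad\Delta\sim L/(4\log L).
\]
Then $a_1\to\infty$, $(a_2,\rho_2)\to(\frac12,\frac14)$, and $a_q,\rho_q\to0$ for $q\ge3$. Since $\Dd(\frac12,\rho)=\frac12(1-\sqrt{1-e^{-4\rho}})$,
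\[
\mathcal R^\star\to\frac{1-\sqrt{1-e^{-1}}}{4e}+1-\frac5{2e}\approx0.099,\qquad
\overline{\mathcal R}\to\frac1{4e}+1-\frac5{2e}\approx0.172 .
\]
The benchmark used in~\cite{gmudc} for targets in an RKHS ball is the eigenvalue tail $\sum_{j>TN\delta}\lambda_j$. For our demands it is the error of the best $TN\delta$ features chosen in advance, and here it tends to $1-2/e\approx0.264$. Fitting the encoders goes below this tail, and fitting the topology goes lower still.

\section{Comparison}\label{sec:comp}
For linear demands, \eqref{eq:loss} is the sparse matrix factorization problem of TDC, and P3 is that problem without any assumption on how the supports overlap.

\begin{corollary}\label{cor:lin}
Let $\xi=(1,0,0,\dots)$, assume (A1), and let $\gamma\to0$. Then
\[
\mathcal R^\star=\exp\Big(-\frac{2N(\Delta\log\frac1\delta+\Gamma\log\frac1\gamma)}{KL}\Big)+o(1).
\]
The least number of servers that attains a fixed risk $z\in(0,1)$ is therefore
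\begin{equation}\label{eq:N}
(1+o(1))\,\frac{KL\log(1/z)}{2(\Delta\log\frac1\delta+\Gamma\log\frac1\gamma)} .
\end{equation}
With this many servers, every topology fixed in advance has risk $1-o(1)$.
\end{corollary}
\begin{proof}
We have $\log\binom K\Delta\sim\Delta\log\frac1\delta$, $\log\binom L\Gamma\sim\Gamma\log\frac1\gamma$ and $a_1=o(\rho_1)$. So Theorem~\ref{thm:main} gives the first two claims. Under~\eqref{eq:N}, $TN\delta=o(L)$ and $a_1\to0$, and Theorem~\ref{thm:fixed}(b) gives the last.
\end{proof}

The MP benchmark is the risk of a fixed tessellation. At the budget~\eqref{eq:N}, the gap between tessellation and the optimum thus tends to $1-z$, which can be arbitrarily close to the whole energy of the demand. Moreover, \eqref{eq:N} is $o(KL/(\Delta+\Gamma))$. Comparing with the lossless bound of~\cite{npme}, any fixed positive tolerance saves an unbounded factor in the number of servers.

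\section{Conclusion}\label{sec:concl}
In sparse GMUDC networks with linear decoders, the optimal risk in each degree is determined by two numbers: the dimension available to the encoders and the entropy of the topology. They combine through~\eqref{eq:D}. A topology fixed before the demands arrive can use only the first.

\subsection*{Future Research Directions}
Theorem~\ref{thm:main} does not cover fixed $\delta$, where the real coefficients of the decoders can matter at first order. For fixed $\gamma$ and $\xi_1>0$ it gives only a lower bound. Efficient algorithms that attain $\Dd$, and stable nonlinear decoders, also remain open.

\begin{thebibliography}{99}
\bibitem{li} S. Li, M. A. Maddah-Ali, Q. Yu, and A. S. Avestimehr, ``A fundamental tradeoff between computation and communication in distributed computing,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, 2018.
\bibitem{ke23} A. Khalesi and P. Elia, ``Multi-user linearly-separable distributed computing,'' \emph{IEEE Trans. Inf. Theory}, vol. 69, 2023.
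\bibitem{tdc} A. Khalesi and P. Elia, ``Tessellated distributed computing,'' \emph{IEEE Trans. Inf. Theory}, vol. 71, 2025.
\bibitem{gmudc} A. Khalesi, ``General multi-user distributed computing,'' arXiv:2511.20127, 2025.
\bibitem{gsv} D. Guo, S. Shamai, and S. Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, 2005.
\bibitem{npme} K. K. K. Namboodiri, E. Peter, D. Malak, and P. Elia, ``Fundamental limits of multi-user distributed computing of linearly separable functions,'' arXiv:2601.10603, 2026.
\bibitem{frgr} A. K. Fletcher, S. Rangan, V. K. Goyal, and K. Ramchandran, ``Denoising by sparse approximation: Error bounds based on rate-distortion theory,'' \emph{EURASIP J. Appl. Signal Process.}, 2006.
\bibitem{at} M. Ak\c{c}akaya and V. Tarokh, ``Performance bounds on sparse representations using redundant frames,'' arXiv:cs/0703045, 2007.
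\bibitem{vjt} R. Venkataramanan, A. Joseph, and S. Tatikonda, ``Lossy compression via sparse linear regression: Performance under minimum-distance encoding,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
\bibitem{mgb} R. R. M\"uller, B. G\"ade, and A. Bereyhi, ``Efficient matrix multiplication: The sparse power-of-2 factorization,'' arXiv:2002.04002, 2020.
\bibitem{jb} A. Joseph and A. R. Barron, ``Fast sparse superposition codes have near exponential error probability for $R<\mathcal C$,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
\bibitem{scp} E. C. Song, P. Cuff, and H. V. Poor, ``The likelihood encoder for lossy compression,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, 2016.
\bibitem{pv} Y. Polyanskiy and S. Verd\'u, ``Empirical distribution of good channel codes with nonvanishing error probability,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
\bibitem{warren} H. E. Warren, ``Lower bounds for approximation by nonlinear manifolds,'' \emph{Trans. Amer. Math. Soc.}, vol. 133, 1968.
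\bibitem{ds} R. B. Dozier and J. W. Silverstein, ``On the empirical distribution of eigenvalues of large dimensional information-plus-noise-type matrices,'' \emph{J. Multivariate Anal.}, vol. 98, 2007.
\bibitem{tal} M. Talagrand, ``Transportation cost for Gaussian and other product measures,'' \emph{Geom. Funct. Anal.}, vol. 6, 1996.
\bibitem{bs} Z. Bai and J. W. Silverstein, \emph{Spectral Analysis of Large Dimensional Random Matrices}, 2nd ed. Springer, 2010.
\bibitem{behw} A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth, ``Learnability and the Vapnik--Chervonenkis dimension,'' \emph{J. ACM}, vol. 36, 1989.
\bibitem{ms} A. Morgan and A. Sommese, ``A homotopy for solving general polynomial systems that respects $m$-homogeneous structures,'' \emph{Appl. Math. Comput.}, vol. 24, 1987.
\bibitem{blm} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration Inequalities}. Oxford Univ. Press, 2013.
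\end{thebibliography}

\appendices
\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:fixed}}\label{app:main}
\subsection{Preliminaries}
Both $\mathcal E(G,\tau)^{1/2}$ and its minimum over $\tau$ are distances from the vector $(\sqrt{\xi_q/(KL_q)}\,G_q)_q$ to a set that does not depend on $G$ or $\xi$. They are therefore $1$-Lipschitz in that vector. In particular, the risks are continuous in $\xi\in\ell^1$, uniformly in the system parameters. We may thus assume that $\xi_q=0$ for $q>Q$, with $Q$ fixed.

The function $\Dd$ is nonincreasing in both arguments and continuous on $[0,\infty]^2$. It suffices to argue along subsequences on which the finitely many ratios used below converge in $[0,\infty]$. When a degree $q$ is fixed, we write $d=KL_q$, $a=\lim a_q$ and $\rho=\lim\rho_q$.

We use three standard facts.
\begin{itemize}
\item[] (F1) \emph{Talagrand's inequality}~\cite{tal}: $\mathcal W(P,\mathcal N)^2\le2\KL(P\|\mathcal N)$.
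\item[] (F2) \emph{The MP law}~\cite[Ch.~3]{bs}. Let $X$ be $K\times M'$ with $M'/K\to a\in(0,1)$ and i.i.d.\ centered entries of variance $1/K$, bounded by $o(1)$. The spectral law of $XX^\top$ converges in probability to the MP law $\mu_a$, which has mass $1-a$ at zero and mass $a$ on $[(1-\sqrt a)^2,(1+\sqrt a)^2]$.
\item[] (F3) \emph{List decoding.} Let $B$ have $J$ entries, each taking one of three values that include zero, and let $\pi\to0$. Suppose a random set $\mathcal L$ of positions has expected size $O(\pi J)$ and misses $o(\pi J)$ nonzero entries in expectation. Then $\Ent(B\mid\mathcal L)=o(\pi J\log\frac1\pi)$.
\end{itemize}
To see (F3), spend $\log3$ on each position in $\mathcal L$. The vector of the remaining entries has average density $o(\pi)$, so subadditivity and concavity bound its entropy as claimed.

\begin{lemma}\label{lem:proj}
There is a function $\omega$, with $\omega(s)\to0$ as $s\downarrow0$, that has the following property. Let $\vartheta\mapsto X(\vartheta)$ be a linear map from $\R^p$, $p\ge1$, to matrices with $d$ rows. Let $P_\vartheta$ be the orthogonal projector onto the range of $X(\vartheta)$. Then for every $f\in\R^d$,
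\[
\E\sup_\vartheta|\ip Z{P_\vartheta f}|\le\omega(p/d)\sqrt d\,\|f\|,\qquad
\E\sup_\vartheta\big|\|P_\vartheta Z\|^2-\tr P_\vartheta\big|\le2\omega(p/d)\,d .
\]
\end{lemma}
The proof is in Appendix~\ref{app:proj}. For a fixed topology and degree, we apply the lemma to the block-diagonal matrix $\bigoplus_{|u|=q}D_u$, with $p=NT\Delta$. Write $P_D$ for its projector.

A minor of $D_u$ is a nonzero polynomial exactly when its rows and columns can be matched along links. So the maximal rank of $P_D$ is
\begin{equation}\label{eq:rank}
\nu(\tau)=\sum_{|u|=q}\nu_u\le\min\{1,a_q\}\,d,
\end{equation}
where we used $\sum_uM_u=M\Gamma_q=a_qd$. This rank is attained on an open dense set $\mathcal O_\tau$ of decoders, on which $P_D$ is continuous. For fixed $E_q$ the error is continuous in $D$. Hence
\begin{equation}\label{eq:Phi}
\inf_{D,E_q}\|G_q-DE_q\|^2=\|G_q\|^2-\Phi_\tau(G_q),\qquad
\Phi_\tau(f):=\sup_{D\in\mathcal O_\tau}\|P_Df\|^2 .
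\end{equation}

\subsection{Proof of Theorem~\ref{thm:fixed}}
Choose one deterministic $D$ of maximal rank in every degree, and fit the encoders by least squares. The expected error in degree $q$ is exactly $1-\nu(\tau)/d$. Conversely, $p/d=TN\delta/L_q$. If this tends to zero, Lemma~\ref{lem:proj} gives $\E\Phi_\tau(G_q)\le\nu(\tau)+o(d)$ uniformly in $\tau$. This proves (a), and with~\eqref{eq:rank} it proves the lower bound in (b).

For the upper bound in (b), fix $u$ and $\eta>0$. In a random topology, the number of servers containing $u$ is binomial with mean $a_qK/T$. Reveal the links of at most $K$ of them, one server at a time, and match greedily. While at least $\eta K$ users are unmatched, the next server reaches $T$ of them with probability $1-o(1)$, because $\Delta\to\infty$. Thus $\E\nu_u\ge K\min\{1-\eta,a_q\}-o(K)$. Let $\eta\downarrow0$. This upper bound uses no condition on $TN\delta$.\hfill$\square$

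\subsection{Achievability of Theorem~\ref{thm:main}}
We need two covering lemmas, proved in Appendices~\ref{app:dig} and~\ref{app:hyb}. The first is a sparse regression code with a sparse dictionary.

\begin{lemma}\label{lem:dig}
Let $V\in\{0,\pm1\}^{N\times J}$ have i.i.d.\ rows. The support of a row contains each index with probability $p$ and has size $(1+o_P(1))pJ$. The signs on it are independent and uniform. Suppose that
\[
\pi\to0,\qquad pJ/\log\tfrac1\pi\to\infty,\qquad N\pi\log\tfrac1\pi\,/J\to R\in(0,\infty).
\]
Then there are $\sigma^2=e^{-2R}+o(1)$ and $s_1,\dots,s_N>0$, with $\pi p\sum_ns_n^2=1-\sigma^2$, such that the following holds. Let the $b_n$ be independent of each other and of $V$, equal to $\pm s_n$ with probability $\pi/2$ each and to zero otherwise. Then $Y=V^\top b+\sigma Z$ satisfies $\E_V\KL(P_{Y|V}\|\mathcal N)=o(J)$.
\end{lemma}

Call an assignment \emph{balanced in degree $q$} if $M_u=(a+o(1))K$ uniformly over all but $o(L_q)$ of the $q$-sets $u$. Those sets are called \emph{regular}.

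\begin{lemma}\label{lem:hyb}
Assume (A1), $0<a<1$ and $N\Delta\log\frac1\delta\,/d\to\rho\in(0,\infty)$. Fix an assignment that is balanced in degree $q$, a number $y$ with $\Dd(a,\rho)/(1-a)<y<1$, and $\eta\in(0,1)$. There are random matrices $D\in\R^{K\times M}$ and $Y\in\R^{K\times L_q}$ with the following properties.
\begin{enumerate}
\item The entries of $D$ are i.i.d., symmetric, of variance $1/K$ and bounded by $O(\Delta^{-1/2})$. Each is nonzero with probability at most $(1-\eta)\delta/T$.
\item Given $D$, the columns $Y_u$ are independent centered Gaussians with covariances $\Sigma_u$ of bounded operator norm. For regular $u$, $\Sigma_u$ acts as $yI$ on $\ker D_u^\top$.
\item $\KL(P_Y\|\mathcal N)\le(2\eta\rho+o(1))d$.
\end{enumerate}
\end{lemma}

Ignore the degrees with $\xi_q=0$. Let $q$ be the lowest remaining degree for which $a$ and $\rho$ are both finite, if there is one. For $q'>q$ we have $a_{q'}\le a_q$ and $\rho_{q'}\to0$. We first attain the claimed errors in all degrees $q'\ge q$ simultaneously.

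Split $\rho=\rho^{\mathsf L}+\rho^{\mathsf A}$ according to the link factor $\binom K\Delta$ and the assignment factor $\binom L\Gamma$ in~\eqref{eq:ar}. Then $\rho^{\mathsf L}=\lim N\delta\log\frac1\delta\,/L_q$. Before passing to the limit, the assignment part equals $a_q\log\binom L\Gamma/(T\Gamma_q)$. If $q\ge2$, (A1) therefore gives $\rho^{\mathsf A}=0$. If $q=1$, then $\gamma\to0$ by (A2), so $a=0$ and $\rho^{\mathsf A}=\lim N\gamma\log\frac1\gamma\,/K$.

\emph{Case 1: $\rho=0$ or $a\ge1$.} A random topology attains the required errors $(1-a_{q'})_++o(1)$, as shown above.

\emph{Case 2: $\rho>0$ and $a=0$.} The higher degrees have $\Dd=1$, so we set their encoders to zero. We use one symbol per server and fix a small $\eta>0$.

Suppose first that $\rho^{\mathsf A}=0$. Draw the $\mathcal S_n$ uniformly, and let row $n$ of $E$ carry random signs on the $q$-subsets of $\mathcal S_n$. Apply Lemma~\ref{lem:dig} with $V=E$, $pJ=\Gamma_q$ and $\pi=(1-\eta)\delta$, independently for each user. This gives $Y=DE+\sigma Z$ with $\sigma^2\to e^{-2(1-\eta)\rho}$. Relative entropy adds over the users, so (F1), applied given $E$, yields $\mathcal W(P_Y,\mathcal N)^2=o(d)$.

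If $\rho^{\mathsf A}>0$, then $q=1$ and we use the lemma twice. Let $D^0\in\{0,\pm1\}^{K\times N}$ have i.i.d.\ symmetric entries of density $\eta\delta$. Apply the lemma to each of the $L$ columns, with $V=(D^0)^\top$, $pJ=\eta\Delta$ and $\pi=(1-\eta)\gamma$. This gives a matrix $E$, independent of $D^0$, such that the law of $D^0E+\sigma_1Z$ is within $o(\sqrt d)$ of $\mathcal N$ in $\mathcal W$.

Next apply the lemma to each of the $K$ rows, with $V=\operatorname{sign}E$ and $\pi=(1-2\eta)\delta$. Each row of $E$ is a deterministic positive multiple of the corresponding row of $V$. So we obtain $D^1$, independent of $(D^0,E)$, and a coupling, given $(D^0,E)$, with $\E\|D^1E+\sigma_2Z'-Z\|^2=o(d)$. If $\rho^{\mathsf L}=0$, simply take $D^1=0$ and $\sigma_2=1$. Put $D=D^0+\sigma_1D^1$ and $\sigma=\sigma_1\sigma_2$. Then $Y=DE+\sigma Z'$ satisfies $\mathcal W(P_Y,\mathcal N)^2=o(d)$, and $\sigma^2\le e^{-2(1-2\eta)\rho}+o(1)$.

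In both constructions, a server exceeds a budget with probability $o(1)$. Delete these servers. Let $D_n$ and $E_n$ be the column and the row of server $n$. Because the signs of $E$ are independent, the deleted part of $DE$ has expected squared norm
\[
\sum_n\E\big[\mathbf 1\{n\text{ deleted}\}\|D_n\|^2\|E_n\|^2\big]
=o(1)\sum_n\E\|D_n\|^2\,\E\|E_n\|^2=o(d).
\]
Here we used Cauchy--Schwarz and the second moments of binomial variables with diverging means. So $Y$ admits expected error at most $\sigma^2+o(1)$. By the Lipschitz property, so does $G_q$. Let $\eta\downarrow0$.

\emph{Case 3: $\rho>0$ and $0<a<1$.} Here $q\ge2$ and $\rho=\rho^{\mathsf L}$. By Chebyshev's and Markov's inequalities, a random assignment is balanced in all the degrees $q,\dots,Q$ with high probability. Fix such an assignment and take $(D,Y)$ from Lemma~\ref{lem:hyb}. Use $Y$ in place of $G_q$, and take the higher-degree demands independent of $(D,Y)$.

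Link each server to the users in the supports of its $T$ columns, and delete it if there are more than $\Delta$ of them. This happens with probability $o(1)$, so a regular $u$ loses $o(K)$ columns in expectation. Before the deletion, (F2) gives $\E\rank D_u=M_u-o(K)$ for regular $u$; this is trivial in a degree with $a_{q'}\to0$. Least squares therefore leaves expected error at most $y(1-a)+o(1)$ in degree $q$, and at most $1-a_{q'}+o(1)$ in each degree $q'>q$.

By (F1) and the Lipschitz property, replacing $Y$ by $G_q$ increases the square root of the risk by at most $\sqrt{4\eta\rho\xi_q}+o(1)$. Let $\eta\downarrow0$ and $y\downarrow\Dd(a,\rho)/(1-a)$.

\emph{The remaining degrees.} In each of these, $a_q\to\infty$ or $\rho_q\to\infty$. We give each one its own $o(N)$ servers, which does not change the limits used above. If $a_q\to\infty$, then $\lceil N/a_q\rceil$ servers give error $o(1)$ by Case 1. Otherwise fix $R>0$ and use $\lceil RN/\rho_q\rceil$ servers. Since $\rho_q/N\le(K+L)/d\to0$, this subsystem has limiting parameters $(0,R)$, and Case 2 gives error at most $e^{-2R}+o(1)$. Let $R\to\infty$.\hfill$\square$

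\subsection{Converse of Theorem~\ref{thm:main}}
We bound each degree separately. Write $G=G_q\in\R^d$, and let $\tau=\tau(G)$ maximize $\Phi_\tau(G)$. Counting topologies gives $\Ent(\tau)\le\rho_qd$. Put
\[
c=\lim\E\Phi_\tau(G)/d,\qquad a'=\lim\E\nu(\tau)/d\le a.
\]
By~\eqref{eq:Phi}, we must show that $1-c\ge\Dd(a,\rho)$. This is clear if $\rho=\infty$ or $c\le a$, so assume otherwise. Since $N\Delta\log\frac1\delta\le\rho_qd$ and $\delta\to0$, we have $p=NT\Delta=o(d)$.

For $t\in(0,1)$, let $Y=\sqrt t\,G+\sqrt{1-t}\,Z$ and
\[
U=G-\E[G\mid Y]=(1-t)G-\sqrt{t(1-t)}\,Z.
\]
Apply Lemma~\ref{lem:proj} conditionally on $G$. For all $D\in\mathcal O_\tau$,
\begin{align*}
\|P_DY\|^2&=t\|P_DG\|^2+(1-t)\nu(\tau)+\mathrm{err},\\
\ip U{P_DY}&=\sqrt t\,(1-t)\big(\|P_DG\|^2-\nu(\tau)\big)+\mathrm{err},
\end{align*}
where each error term satisfies $\E\sup_D|\mathrm{err}|=o(d)$.

From a countable dense subset of $\mathcal O_\tau$, choose the first decoder that maximizes $\|P_DY\|^2$ to within $1$. Its projector $\widehat P$ is a function of $(Y,\tau)$. The first identity shows that $\E\|\widehat PG\|^2=(c+o(1))d$. Put $b=tc+(1-t)a'\in(0,1)$ and $\Psi=\widehat PY-bY$. Since $\E\ip UY=0$,
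\[
\E\|\Psi\|^2=(b(1-b)+o(1))d,\qquad
\E\ip U\Psi=\big(\sqrt t\,(1-t)(c-a')+o(1)\big)d.
\]
As $\Psi$ is a function of $(Y,\tau)$, Cauchy--Schwarz gives
\[
\mathrm{gap}(t):=\mathrm{mmse}(G|Y)-\mathrm{mmse}(G|Y,\tau)=\E\big\|\E[U|Y,\tau]\big\|^2
\ge\Big(\frac{t(1-t)^2(c-a')^2}{b(1-b)}-o(1)\Big)d.
\]
The I--MMSE formula~\cite{gsv} states that $\frac{d}{ds}\MI(X;\sqrt sX+Z)=\frac12\mathrm{mmse}(X|\sqrt sX+Z)$ for every square-integrable $X$. Apply it with $s=t/(1-t)$ to both terms of $\MI(G;Y)-\MI(G;Y|\tau)=\MI(\tau;Y)\le\Ent(\tau)$. This gives $\int_0^1\mathrm{gap}(t)(1-t)^{-2}dt\le2\rho_qd$. By Fatou's lemma,
\[
2\rho\ge\int_0^1\frac{t(c-a')^2}{b(1-b)}\,dt=\int_{a'}^c\frac{b-a'}{b(1-b)}\,db=\kl(a'\|c)\ge\kl(a\|c).
\]
Hence $1-c\ge\Dd(a,\rho)$.\hfill$\square$

\section{Proof of Lemma~\ref{lem:proj}}\label{app:proj}
We may assume that $p\le d$ and $\|f\|=1$. Put $y(\vartheta)=(I+XX^\top)^{-1}f$, where $X=X(\vartheta)$. Then $0<\|y\|\le1$, and $y(s\vartheta)\to f-P_\vartheta f$ as $s\to\infty$. Hence
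\[
\E\sup_\vartheta|\ip Z{P_\vartheta f}|\le1+\E\sup_\vartheta|\ip Z{y(\vartheta)}|.
\]

\emph{Reduction to sign patterns.} Fix $\varepsilon>0$. For unit vectors $x,x'$, the set $\{\ell:\ip\ell x\ip\ell{x'}<0\}$ has Gaussian measure at least $\|x-x'\|/4$. These sets form a class of VC dimension $O(d)$. For such a class, $O(d\varepsilon^{-1}\log\varepsilon^{-1})$ independent samples meet every member of measure at least $\varepsilon/4$, with positive probability~\cite{behw}.

So there are $\ell_1,\dots,\ell_m$, with $d\le m\le C_\varepsilon d$ and all $\ip{\ell_i}f\ne0$, such that unit vectors with the same signs against every $\ell_i$ are within $\varepsilon$ of each other. Since $y(0)=f$, the rational functions $\ip{\ell_i}{y(\vartheta)}$ are all nonzero on an open dense set. Let $S$ be the number of sign patterns that they take there. Choosing one direction for each pattern gives
\begin{equation}\label{eq:width}
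\E\sup_\vartheta|\ip Z{y(\vartheta)}|\le\sqrt{2\log(2S)}+\varepsilon\sqrt d .
\end{equation}

\emph{Counting the patterns.} On the open set where a given pattern occurs, the function
\[
\sum_i\log|\ip{\ell_i}{y(\vartheta)}|-\tfrac12\|\vartheta\|^2+\ip c\vartheta
\]
tends to $-\infty$ at the boundary and at infinity, so it has a critical point. By Sard's theorem, choose $c\in\R^p$ so that all real critical points are nondegenerate. Each of them gives a solution of
\begin{gather*}
(I+XX^\top)y=f,\qquad(I+XX^\top)z=\textstyle\sum_iv_i\ell_i,\\
v_i\ip{\ell_i}y=1\quad(i\le m),\qquad z^\top\partial_j(XX^\top)\,y+\vartheta_j=c_j\quad(j\le p).
\end{gather*}
This solution is isolated over $\mathbb C$. Indeed, the first three groups of equations locally determine $y,v,z$ as analytic functions of $\vartheta$, and the last group is then the nondegenerate critical-point equation.

Group the unknowns as $\vartheta$, $y$ and $(z,v)$. By the multihomogeneous B\'ezout theorem~\cite{ms}, the number of isolated solutions is at most the coefficient of $\alpha^p\beta^d\zeta^{d+m}$ in the product of the multidegree forms of the equations, namely
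\[
(2\alpha+\beta)^d(2\alpha+\zeta)^d(\beta+\zeta)^m(\alpha+\beta+\zeta)^p .
\]
First choose the $p$ factors that supply $\alpha$. If $j\le p$ of them lie in the first group, then exactly $j$ factors of the last two groups must supply $\beta$. Therefore
\[
S\le2^p\binom{2d+p}p\binom{m+p}p .
\]
For fixed $\varepsilon$, this gives $\log(2S)/d\to0$ as $p/d\to0$. Since $\varepsilon$ is arbitrary, \eqref{eq:width} proves the first inequality.

For the second, note that $\|PZ\|^2-\tr P=\E_{Z'}\ip{Z+Z'}{P(Z-Z')}$. The vectors $(Z\pm Z')/\sqrt2$ are independent standard Gaussians. Now use Jensen's inequality and the first bound.\hfill$\square$

\section{Proof of Lemma~\ref{lem:dig}}\label{app:dig}
Fix $\eta>0$. Put $\sigma^2=e^{-2(1+\eta)R}$, $\sigma_n^2=\sigma^{2(n-1)/N}$ and $\pi ps_n^2=\sigma_n^2-\sigma_{n+1}^2$. Uniformly in $n$,
\begin{equation}\label{eq:sn}
s_n^2\,pJ/\sigma_n^2=(2+2\eta+o(1))\log\tfrac1\pi,\qquad s_n\to0 .
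\end{equation}
Let $v_n$ be row $n$ of $V$, and let $Y^{(n)}=\sum_{i\ge n}b_iv_i+\sigma Z$. This vector is a function of $(Y,V,b_{<n})$. Declare $n$ active if
\[
\ip{v_n}{Y^{(n)}}^2>2\log\tfrac1\pi\sum_{j\in\operatorname{supp}v_n}(Y^{(n)}_j)^2 .
\]
If $b_n=0$, the signs of $v_n$ are independent of $Y^{(n)}$. Hoeffding's inequality then bounds the probability of this event by $2\pi$.

Now let $b_n\ne0$. Given $b$ and the supports, the entries $Y_j^{(n+1)}$ are independent and centered. Their variances are $\lambda_j=\sigma^2+\sum_{i>n}b_i^2|V_{ij}|$, and their fourth moments are at most $3\lambda_j^2$. Also $\E\lambda_j=\sigma_{n+1}^2$ and $\Var\lambda_j\le\max_is_i^2=o(1)$.

The support of $v_n$ is independent of $Y^{(n+1)}$, and $s_n\to0$. So the sum of squares in the test is $(\sigma_n^2+o_P(1))pJ$. Moreover, $|\ip{v_n}{Y^{(n)}}|=(1+o_P(1))s_npJ+O_P(\sqrt{pJ})$. By~\eqref{eq:sn}, $n$ is declared active with probability $1-o(1)$, uniformly in $n$.

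Fact (F3), applied to the single entry $b_n$, gives $\MI(b_n;Y|V,b_{<n})\ge(1-o(1))\pi\log\frac1\pi$. Summing over $n$ gives $\MI(b;Y|V)\ge(R-o(1))J$. Since $\E\|Y\|^2=J$,
\[
\E_V\KL(P_{Y|V}\|\mathcal N)=\tfrac J2\log\sigma^{-2}-\MI(b;Y|V)\le(\eta R+o(1))J .
\]
Let $\eta\downarrow0$ sufficiently slowly.\hfill$\square$

\section{Proof of Lemma~\ref{lem:hyb}}\label{app:hyb}
\subsection{The Covariance Profile}
For a matrix $X$ with $K$ rows and $s,v>0$, write
\[
H(s,v,X)=\begin{pmatrix}sI&X\\X^\top&-vI\end{pmatrix},\qquad
H(s,v,X)^{-1}=\begin{pmatrix}W&V\\V^\top&-U\end{pmatrix}.
\]
Explicitly, $W=v(svI+XX^\top)^{-1}$, $V=(svI+XX^\top)^{-1}X$ and $U=s(svI+X^\top X)^{-1}$. The operator norm of the inverse is at most $1/\min\{s,v\}$, whatever $X$ is. Define
\[
\psi(s,v,t)=a\log v+\int\log(s+t\lambda/v)\,d\mu_a(\lambda),\qquad g=\partial_s\psi,\quad h=\partial_v\psi .
\]
If $X/\sqrt t$ is as in (F2), then $\tr W/K\to g$ and $\tr U/K\to h$. The quadratic equation for the Stieltjes transform of $\mu_a$ says that $(g,h)$ is the unique positive solution of
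\begin{equation}\label{eq:mp}
g(s+th)=1,\qquad h(v+tg)=a .
\end{equation}
Consequently $\partial_t\psi=(1-sg)/t=gh$.

From now on, $g$ and $h$ denote the values at $(1,v,1)$. Put $x=(1-yg)/(1-g)>1$ and $\theta=1-y/x\in(0,1)$, so that $x(1-\theta g)=1$. We will take
\[
\Sigma_u=x\big(I-\theta v(vI+D_uD_u^\top)^{-1}\big)\ \text{ for regular }u,\qquad\Sigma_u=I\ \text{ otherwise}.
\]
Then $yI\preceq\Sigma_u\preceq xI$, and property 2 holds. For any $D$ with property 1, (F2) gives $\tr\Sigma_u/K\to1$ and
\begin{equation}\label{eq:kappa}
\E\KL(P_{Y|D}\|\mathcal N)=(\kappa+o(1))d,\qquad
-2\kappa=\log x+\psi(1-\theta,v,1)-\psi(1,v,1).
\end{equation}
Let $z=y(1-a)$. As $v\downarrow0$, the limiting spectrum of $\Sigma_u$ concentrates on $y$, with mass $1-a$, and on $(1-z)/a$, with mass $a$. So $2\kappa\to\kl(a\|1-z)<2\rho$. Fix $v$ such that $\kappa<\rho$.

\subsection{The Path and the Layers}
For $t\in[0,1]$, put $s_t=1+(1-t)h$ and $v_t=v+(1-t)g$. The same pair $(g,h)$ solves~\eqref{eq:mp} at $(s_t,v_t,t)$ for every $t$. Let $(\tilde g,\tilde h)$ be the solution at $(s_t-\theta,v_t,t)$, and put
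\[
\varphi(t)=\tfrac12(\tilde g-g)(h-\tilde h).
\]
Lowering $s$ increases $g$, so $\tilde g>g$. By~\eqref{eq:mp}, $\tilde h<h$ for $t>0$. Thus $\varphi$ is continuous on $[0,1]$ and positive on $(0,1]$.

The function $\log x+\psi(s_t-\theta,v_t,t)-\psi(s_t,v_t,t)$ has derivative $-h\tilde g-g\tilde h+\tilde g\tilde h+gh=-2\varphi(t)$. At $t=0$ it equals $\log(x(1-\theta g))=0$, because $s_0=1/g$. At $t=1$ it equals $-2\kappa$. Therefore
\begin{equation}\label{eq:area}
\int_0^1\varphi(t)\,dt=\kappa .
\end{equation}

Choose $0=t_0<\dots<t_r=1$ so that each interval carries $\kappa/r$ of this integral. Call $i$ \emph{usable} if $i-1\ge\eta r/2$. For usable $i$, the points $t_{i-1}$ are bounded away from zero, uniformly in $r$. So we can fix $r$ large enough that at least $(1-\eta)r$ indices are usable, and each of them satisfies
\begin{equation}\label{eq:usable}
r(t_i-t_{i-1})\,\varphi(t_{i-1})\ge(1-\eta/2)\kappa .
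\end{equation}
Define $\pi$ and $b_i>0$ by
\begin{equation}\label{eq:pi}
KM\pi\log\tfrac1\delta=(1-\eta)\kappa d,\qquad b_i^2=\frac{r(t_i-t_{i-1})}{\pi K}.
\end{equation}
Let $D=B_1+\dots+B_r$, where all entries of all layers are independent. An entry of $B_i$ equals $\pm b_i$ with probability $\pi/2r$ each, and is zero otherwise. Since $\pi\sim(1-\eta)(\kappa/\rho)\delta/T$, we have $b_i\asymp\Delta^{-1/2}$, and property 1 holds for large systems. Also $\Ent(B_i)=(1-\eta)\kappa d/r+o(d)$.

We will show that
\begin{equation}\label{eq:decode}
\Ent(B_i\mid Y,B_{<i})=o(d)\quad\text{for every usable }i.
\end{equation}
The chain rule then gives $\MI(B_1,\dots,B_r;Y)\ge(1-\eta)^2\kappa d-o(d)$. Hence, by~\eqref{eq:kappa},
\[
\KL(P_Y\|\mathcal N)=\E\KL(P_{Y|D}\|\mathcal N)-\MI(B_1,\dots,B_r;Y)\le2\eta\kappa d+o(d),
\]
which gives property 3.

\subsection{Decoding One Layer}
Fix a usable $i$, and put $t=t_{i-1}$ and $b=b_i$. For regular $u$, let $A$ consist of the columns of $B_1+\dots+B_{i-1}$ that see $u$. Let $\widetilde W,\widetilde V,\widetilde U$ be the blocks of $H(s_t-\theta,v_t,A)^{-1}$. Define
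\[
R_{ku}=(\widetilde WY_u)_k,\qquad Q_{mu}=(\widetilde V^\top Y_u)_m,\qquad
\alpha=\frac{\tilde g-g}\theta,\qquad\beta=\frac{h-\tilde h}{a\theta}.
\]
Up to scaling, $R$ and $Q$ are the residuals and the coefficients of a ridge regression of $Y_u$ on the earlier layers. Given all the layers, they are centered jointly Gaussian variables, independent for different $u$. Their cross-covariance matrix is $C^u=\widetilde W\Sigma_u\widetilde V$. The next lemma is proved in Appendix~\ref{app:local}.

\begin{lemma}\label{lem:local}
Uniformly over regular $u$, users $k$ and symbols $m$ that see $u$,
\[
(\widetilde W\Sigma_u\widetilde W)_{kk}\to x\alpha,\qquad(\widetilde V^\top\Sigma_u\widetilde V)_{mm}\to x\beta
\]
in probability, both unconditionally and given $(B_i)_{km}\ne0$. Moreover,
\[
\E\Big[\big|C^u_{km}-x\theta\alpha\beta\,(B_i)_{km}\big|\ \Big|\ (B_i)_{km}\ne0\Big]=o(b).
\]
\end{lemma}

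Fix a small $\varepsilon>0$. Call a pair $(k,u)$ \emph{bad} if $u$ is irregular or the conditional variance of $R_{ku}$ exceeds $(1+\varepsilon)x\alpha$. For $m$ that sees $u$, call $(m,u)$ \emph{bad} if $u$ is irregular or the conditional variance of $Q_{mu}$ exceeds $(1+\varepsilon)x\beta$.

There are $d+M\Gamma_q=O(d)$ pairs. Irregular sets account for $o(d)$ of them, because $\sum_uM_u=a_qd$ and the regular sets already contribute $(a+o(1))d$ to this sum. By Lemma~\ref{lem:local}, the set $\Xi$ of bad pairs has expected size $o(d)$. So $\Ent(\Xi)=o(d)$, and we may reveal $\Xi$.

From $(Y,B_{<i},\Xi)$, compute $S_{km}=\sum_uR_{ku}Q_{mu}$. The sum runs over the sets $u$ seen by $m$ for which neither $(k,u)$ nor $(m,u)$ is bad. Put
\[
\mu=b\,\Gamma_q\,x\theta\alpha\beta,\qquad\varsigma^2=\Gamma_q\,x^2\alpha\beta,\qquad
\mathcal L=\{(k,m):|S_{km}|\ge(1-\varepsilon)\mu\}.
\]
We have $\Gamma_q\sim ad/M$. So \eqref{eq:usable} and~\eqref{eq:pi} give
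\begin{equation}\label{eq:snr}
\frac{\mu^2}{2\varsigma^2}=\frac{b^2\Gamma_q\,\varphi(t)}a\ge\Big(\frac{1-\eta/2}{1-\eta}-o(1)\Big)\log\frac1\delta .
\end{equation}

\emph{Few links are missed.} Condition on $(B_i)_{km}=\pm b$. By Lemma~\ref{lem:local} and the count of irregular pairs, the mean of $S_{km}$ given the layers differs from $\pm\mu$ by $o(\mu)$, in expectation and on average over $m$. Its variance given the layers is $O(\Gamma_q)$, which is $o(\mu^2)$ by~\eqref{eq:snr}. By Chebyshev's inequality, $\mathcal L$ misses $o(\pi KM)$ nonzero entries of $B_i$ in expectation.

\emph{The list is short.} Condition on all the layers, and fix $m$. Each $C^u$ has bounded operator norm, so $\sum_k\sum_u(C^u_{km})^2=O(\Gamma_q)$. Hence all but $O(\varepsilon^{-2}b^{-2})=O_\varepsilon(\Delta)$ users $k$ satisfy $\sum_u(C^u_{km})^2\le\varepsilon^2b^2\Gamma_q$. For these users,
\[
|\E S_{km}|\le\varepsilon b\Gamma_q=O(\varepsilon\mu),\qquad
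\Var S_{km}\le(1+\varepsilon)^2\varsigma^2+o(\Gamma_q).
\]
The second bound uses $\Var(RQ)=\Var R\,\Var Q+\operatorname{Cov}(R,Q)^2$ for centered jointly Gaussian $R,Q$.

A quadratic form $S$ in standard Gaussians whose matrix has bounded operator norm satisfies $\Pr(|S-\E S|\ge w)\le2\exp(-w^2/(2\Var S+O(w)))$~\cite[Ch.~2]{blm}. Here $\mu=o(\Gamma_q)$. So for these users, and for $\varepsilon$ small enough, \eqref{eq:snr} gives
\[
\Pr\big((k,m)\in\mathcal L\big)\le2\exp\big(-(1-O(\varepsilon))\mu^2/2\varsigma^2\big)\le2\delta .
\]
Thus $\E|\mathcal L|=O(M\Delta)=O(\pi KM)$. Fact (F3) and~\eqref{eq:pi} now prove~\eqref{eq:decode}.\hfill$\square$

\section{Proof of Lemma~\ref{lem:local}}\label{app:local}
The laws involved depend on $u$ only through $M_u$, so it suffices to consider an arbitrary sequence with $M_u/K\to a$. Write
\[
H=H(1,v,D_u),\qquad H_t=H(s_t,v_t,A),\qquad\widetilde H=H(s_t-\theta,v_t,A).
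\]
The blocks of their inverses carry the same decorations, so $\Sigma_u=x(I-\theta W)$. Let $\Pi$ be the projector onto the first block.

We repeatedly use the following observation. Each entry of each layer is zero with probability at least $1/2$. So if $f\ge0$, and $f^\circ$ is its value after one specified entry is set to zero, then
\begin{equation}\label{eq:zero}
\E f^\circ\le2\E f .
\end{equation}

\emph{Step 1: concentration.} Let $f$ be a diagonal entry of a fixed product of factors from $\{H^{-1},\widetilde H^{-1},\Pi\}$. We claim that $\Var f=O(1/\Delta)$.

Change the $(k,m)$ entry of one layer from $0$ to $\zeta$, and let $F=(e_k,e_m)$ hold the two corresponding coordinate vectors. Each affected inverse $\mathcal G$ changes by $-\mathcal GF\Theta F^\top\mathcal G$, where $\Theta=\big(\begin{smallmatrix}0&\zeta\\\zeta&0\end{smallmatrix}\big)+O(\zeta^2)$. Expanding the product gives
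\[
|f-f^\circ|\le C\big(|\zeta|\,p^\circ_kp^\circ_m+\zeta^2((p^\circ_k)^2+(p^\circ_m)^2)\big).
\]
Here $p$ is the sum of the entrywise absolute values of the rows of the left partial products, and the columns of the right partial products, at the index that defines $f$. It does not depend on $(k,m)$, and $\|p\|=O(1)$.

The entry $\zeta$ is independent of $p^\circ$, with $\E\zeta^2=O(1/K)$ and $\E\zeta^4=O(1/(K\Delta))$. The Efron--Stein inequality $\Var f\le\sum\E(f-f^\circ)^2$, summed over all entries~\cite[Ch.~3]{blm}, and~\eqref{eq:zero} give
\[
\Var f\le C\,\E\sum_{k,m}\Big(\frac{p_k^2p_m^2}K+\frac{p_k^4+p_m^4}{K\Delta}\Big)=O(1/\Delta).
\]

\emph{Step 2: averaging the later layers.} Let $\Omega$ be any function of $A$ with bounded operator norm. We claim that
\begin{equation}\label{eq:sub}
\E\tr\big(\Omega(H^{-1}-H_t^{-1})\big)=o(K).
\end{equation}
Put $B=D_u-A$, $\mathbf B=\big(\begin{smallmatrix}0&B\\B^\top&0\end{smallmatrix}\big)$ and $\Lambda=(1-t)\operatorname{diag}(hI,-gI)$. Then $H^{-1}-H_t^{-1}=H_t^{-1}(\Lambda-\mathbf B)H^{-1}$. With $J=H^{-1}\Omega H_t^{-1}$, the left side of~\eqref{eq:sub} is $\E\tr(\Lambda J)-\E\tr(\mathbf BJ)$.

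For a centered variable $\zeta$ and a function $\phi$ with bounded second derivative, Taylor's formula gives $\E\zeta\phi(\zeta)=\E\zeta^2\,\E\phi'(\zeta)+O(\E|\zeta|^3)$. The entries of $B$ are independent of $A$, with variance $(1-t)/K$ and third absolute moment $O(1/(K\sqrt\Delta))$. Furthermore,
\[
\frac{\partial(J_{mk}+J_{km})}{\partial B_{km}}=U_{mm}J_{kk}-W_{kk}J_{mm}-V_{km}(J_{mk}+J_{km}).
\]
By Cauchy--Schwarz, the last term sums to $O(K)$ over $(k,m)$. Therefore
\[
\E\tr(\mathbf BJ)=(1-t)\,\E\Big[\frac{\tr U}K\tr(\Pi J)-\frac{\tr W}K\tr((I-\Pi)J)\Big]+O(K/\sqrt\Delta).
\]
Since $\tr U/K\to h$ and $\tr W/K\to g$, this equals $\E\tr(\Lambda J)+o(K)$, which proves~\eqref{eq:sub}.

\emph{Step 3: the diagonal entries.} The identity $\widetilde H^{-1}-H_t^{-1}=\theta H_t^{-1}\Pi\widetilde H^{-1}$ reads, block by block,
\[
(I-\theta W_t)\widetilde W=W_t,\qquad(I-\theta W_t)\widetilde V=V_t,\qquad\theta V_t^\top\widetilde V=U_t-\widetilde U .
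\]
Hence $\tr(W_t\widetilde W)/K\to\alpha$ and $\tr(V_t^\top\widetilde V)/M_u\to\beta$.

By exchangeability of the rows and of the columns, the mean of each diagonal entry below is the mean of a normalized trace. In that trace, \eqref{eq:sub} lets us replace $W,V$ by $W_t,V_t$. Together with Step 1, this gives the following limits in probability:
\begin{gather*}
(\widetilde W\Sigma_u\widetilde W)_{kk}\to x\alpha,\qquad(\widetilde V^\top\Sigma_u\widetilde V)_{mm}\to x\beta,\\
(\widetilde WW)_{kk}\to\alpha,\qquad(V^\top\widetilde V)_{mm}\to\beta .
\end{gather*}
By~\eqref{eq:zero}, these limits persist when $(B_i)_{km}$ is set to zero. Setting it to $\pm b$ then changes each quantity by $O(b)$. This proves the first assertion.

\emph{Step 4: the effect of a link.} Now let $\circ$ refer to the entry $\zeta=(B_i)_{km}$. The matrices $\widetilde W,\widetilde V$ do not depend on it. Differentiating $W$ gives
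\[
C^u_{km}=(C^u_{km})^\circ+\zeta x\theta\Big[(\widetilde WW)_{kk}(V^\top\widetilde V)_{mm}+(\widetilde WV)_{km}(W\widetilde V)_{km}\Big]^\circ+O(b^2).
\]
The matrices $C^u$, $\widetilde WV$ and $W\widetilde V$ have squared Frobenius norm $O(K)$. By exchangeability and~\eqref{eq:zero}, their $(k,m)$ entries at $\zeta=0$ have second moment $O(1/K)$. This is $o(b^2)$, because $\delta\to0$. So the first term is $o(b)$ in $L^1$, and by Step 3 the bracket tends to $\alpha\beta$ in $L^1$. Both are independent of $\zeta$, and the second assertion follows.\hfill$\square$

\end{document}
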